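# Nonsmooth and nondegenerate Pontryagin maximum principles for state constrained sampled-data control on time scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** We strengthen the Pontryagin maximum principle of Bettiol and Bourdin for state constrained optimal sampled-data control problems on arbitrary time scales. First, we extend it to Lipschitz dynamics and state constraints, lower semicontinuous costs, closed endpoint sets, and nonconvex control sets that are closed at the sampling times. No convex hull is taken at right-scattered points. Second, for smooth dynamics and constraints and a closed convex control set, we obtain multipliers with no mass at prescribed endpoints. This uses an inward pointing condition at an endpoint where control times accumulate, and a new boundary term at a nonisolated endpoint of a sampling interval. We show that this term cannot be omitted, whatever the time scales. In the same smooth setting, the measures can be chosen with at most $n+km+1$ atoms, and no other mass, on any $k$ consecutive sampling intervals, where $n$ and $m$ are the state and control dimensions.

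**Mathematics Subject Classification.** 34N05; 49J52; 49K15; 93C57.

**Keywords and phrases:** Pontryagin maximum principle, sampled-data control, time scales, state constraints, nonsmooth analysis, nondegeneracy.

## 1. Introduction

### 1.1. Sampled-data control on time scales

A time scale is a nonempty closed subset of $\mathbb R$. In the framework of Bourdin and Trélat [4], the state evolves on a time scale $\mathbb T$ and the control can be updated only on a time scale $\mathbb T_1\subset\mathbb T$. Continuous-time, discrete-time and sample-and-hold systems are special cases.

A Pontryagin maximum principle (PMP) with state constraints was proved for continuous-time sampled-data systems by Bourdin and Dhar [3], and for arbitrary time scales by Bettiol and Bourdin [2, Thm. 3.7]. The latter is our starting point. It assumes continuously differentiable data, a fixed closed convex control set, and an endpoint constraint $\psi(x(a),x(b))\in S$ with $S$ closed convex and $\psi$ submersive.

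### 1.2. Nonsmooth maximum principles

For permanent controls in continuous time, Lipschitz data are covered by the theory of Clarke [6] and of Vinter and Pappas [21]; see [20, Thm. 9.3.1]. In discrete time, limiting subdifferentials can be used without convexification [14, 19]. Nonsmooth continuous-time sampled-data problems are studied in Dhar's thesis [8]. We know of no result that covers nonsmooth dynamics, state constraints and arbitrary pairs of time scales.

### 1.3. Degenerate and singular multipliers

Suppose that $x(a)$ is prescribed on the boundary of the state constraint. Then every admissible process satisfies [2, Thm. 3.7], with a zero cost multiplier and a Dirac measure at $a$. For permanent controls in continuous time, inward pointing conditions yield multipliers other than these degenerate ones [1, 10, 11, 13, 15, 17]. We shall see that this remedy fails for sampled-data controls.

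The measure in the PMP may also have a singular continuous part. Bourdin and Dhar [3] exclude it under additional hypotheses, which force the trajectory to touch the boundary only finitely often.

### 1.4. Contributions of the present paper

Theorem 3.1 is a PMP for Lipschitz data on arbitrary pairs of time scales. It contains [2, Thm. 3.7] and the continuous-time principle [20, Thm. 9.3.1]. It also establishes the transversality condition without submersivity suggested in [2, Rem. 3.12].

Theorem 3.6 keeps the assumptions of [2] on the dynamics, the state constraints and the control set, and strengthens the conclusion in two ways.

- The measures have no mass at prescribed endpoints. An inward pointing condition is required only where control times accumulate. At a nonisolated endpoint of a sampling interval, the averaged Hamiltonian gradient condition acquires a boundary term. Example 4.2 shows that this term is needed for every pair of time scales having such an endpoint.
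- The measures are finitely supported on each sampling interval, with an explicit bound and no hypothesis on the contact set.

The proof of Theorem 3.1 combines an Ekeland penalization, as in [2], with Clarke's idea of decoupling the state from the argument of the dynamics [7]. We also decouple the held control, and mollify the state constraint in the spirit of Warga [22]. At endpoints where control times accumulate, we adapt an argument of Ferreira, Fontes and Vinter [10]. The count of atoms uses the extreme point argument for moment sets [23]. With finitely many sampling times and no permanent part, finite support is a classical fact of semi-infinite programming [12].

### 1.5. Organization of the paper

Section 2 collects background material. The results are stated in Section 3 and illustrated in Section 4. Section 5 contains preliminary lemmas, and Sections 6 and 7 contain the proofs.

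## 2. Basics on time scales and nonsmooth analysis

### 2.1. Time scales

As in [2], let $\mathbb T_1\subset\mathbb T$ be time scales, unbounded above, with common minimum $a$. Fix $b\in\mathbb T$ with $b>a$. We write $Z_{\mathbb T}=Z\cap\mathbb T$, $I=[a,b]_{\mathbb T}$ and $I^\circ=[a,b)_{\mathbb T}$.

Let $\sigma(t)=\inf\{\tau\in\mathbb T:\tau>t\}$ and $\mu(t)=\sigma(t)-t$. The sets $\mathrm{RS}=\{\mu>0\}$ and $\mathrm{RD}=\{\mu=0\}$ consist of the right-scattered and right-dense points. An index $1$ refers to $\mathbb T_1$.

The $\Delta$-measure is Lebesgue measure on $\mathbb T$ plus an atom of mass $\mu(t)$ at each $t\in\mathrm{RS}$. It gives mass $t-s$ to $[s,t)_{\mathbb T}$ for $s\le t$ in $\mathbb T$ [5]. Unless otherwise indicated, integrals, $L^1$ norms and "a.e." refer to this measure on $I^\circ$.

The space $\mathrm{AC}$ consists of the arcs $x(t)=x(a)+\int_{[a,t)_{\mathbb T}}x^\Delta$ with $x^\Delta\in L^1$. We set $\|x\|_{1,1}=|x(a)|+\|x^\Delta\|_1$ and $x^\sigma=x\circ\sigma$.

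We use the following Gronwall inequality. If $\Lambda\ge0$ is integrable and $\varphi\geq0$ is bounded and measurable, then
$$\varphi(t)\le K+\int_{(t,b)_{\mathbb T}}\Lambda\varphi\quad\forall t\in I^\circ\qquad\Longrightarrow\qquad\varphi\le Ke^{\|\Lambda\|_1}.\tag{2.1}$$
Indeed, the $N$-fold iterated integral of $\Lambda$ runs over strictly ordered tuples, so it is at most $\|\Lambda\|_1^N/N!$. The same bound gives existence and uniqueness for linear integral equations over $(t,b)_{\mathbb T}$ or $[a,t)_{\mathbb T}$.

### 2.2. Nonsmooth analysis

We write $N_S$ for the limiting normal cone to a closed set $S$, and $\partial$ for the limiting subdifferential. The following facts are standard [18, Chaps. 6 and 8–10].

- **(N1)** The graphs of $N_S$, and of $\partial\varphi$ for Lipschitz $\varphi$, are closed. Subgradients are bounded by the Lipschitz constant, and $\operatorname{co}\partial(-\varphi)=-\operatorname{co}\partial\varphi$. If $x'$ is a nearest point of $S$ to $x$, then $x-x'\in N_S(x')$.
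- **(N2)** If $x$ locally minimizes over $S$ a finite sum of Lipschitz functions $\varphi_l$, then $0\in\sum_l\partial\varphi_l(x)+N_S(x)$.

We also use Ekeland's principle [9]. Let $J$ be continuous and bounded below on a complete metric space, and let $J(\theta_0)\le\inf J+\varepsilon\rho$ with $\varepsilon,\rho>0$. Then some $\theta_1$ with $d(\theta_0,\theta_1)\le\rho$ minimizes $J+\varepsilon d(\cdot,\theta_1)$.

## 3. Main results and comments

### 3.1. The optimal sampled-data control problem

Set
$$D=\mathrm{RD}_1\cap[a,b),\qquad R=\mathrm{RS}_1\cap[a,b),\qquad I_r=[r,\sigma_1(r))\cap I^\circ\quad(r\in R).$$
The set $R$ is at most countable, and $I^\circ$ is the disjoint union of $D\subset\mathrm{RD}$ and the *sampling intervals* $I_r$. A control is a measurable map $u:D\cup R\to\mathbb R^m$. Its extension $u^\square$ equals $u$ on $D$ and $u(r)$ on $I_r$. We consider the problem
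$$\begin{aligned}
\text{minimize}\quad&g(x(a),x(b))\\
\text{subject to}\quad&x\in\mathrm{AC}(I,\mathbb R^n),\quad x^\Delta(t)=f(x(t),u^\square(t),t)\ \text{ a.e.},\\
&(x(a),x(b))\in C,\quad u(t)\in U(t)\ \ \Delta_1\text{-a.e.},\\
&h_i(x(t),t)\le0\quad(t\in I,\ 1\le i\le j).
\end{aligned}\tag{P}$$

An admissible pair $(x^*,u^*)$ is a *local solution* if, for some $\rho>0$, it is optimal among the admissible pairs with $\|x-x^*\|_{1,1}\le\rho$ and $u-u^*$ essentially bounded. Let $g^*$ be its cost and $\mathbb B(t)=\overline B(x^*(t),\rho)$. After decreasing $\rho$ if necessary, we assume the following for some $k^*\in L^1$.

- **(A1)** Each $f(x,\cdot,\cdot)$ is Borel$\,\otimes\,$Lebesgue measurable. The restriction $U|_D$ has measurable graph, and $U(r)$ is closed for $r\in R$.
- **(A2)** For $t\in D$ and $u\in U(t)$, the map $f(\cdot,u,t)$ is $k(u,t)$-Lipschitz on $\mathbb B(t)$. Here $k$ is finite and measurable, and $k(u^*(t),t)\le k^*(t)$.
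- **(A3)** For each $r\in R$ there are $\rho_r>0$ and $\ell_r\in L^1(I_r)$ such that
$$|f(x,u,t)-f(x',u',t)|\le k^*(t)|x-x'|+\ell_r(t)|u-u'|$$
for $t\in I_r$, $x,x'\in\mathbb B(t)$ and $u,u'\in\overline B(u^*(r),\rho_r)$.
- **(A4)** The set $C$ is closed, $g$ is lower semicontinuous with values in $\mathbb R\cup\{+\infty\}$, and $g^*$ is finite.
- **(A5)** For some $k_h$, every $h_i(\cdot,t)$ is $k_h$-Lipschitz on $\mathbb B(t)$.

No uniformity in $r$ is required of $\rho_r$ or $\ell_r$. No regularity in time is required of $h_i$.

### 3.2. A nonsmooth maximum principle

Define $H(x,u,q,t)=\langle q,f(x,u,t)\rangle$ and the closed set
$$\mathcal G=\{(x_a,x_b,s):(x_a,x_b)\in C,\ s\ge g(x_a,x_b)\}.$$
Let $\Gamma_i(t)$ be the set of limits of gradients $\nabla_xh_i(y_l,t_l)$ along sequences with $(y_l,t_l)\to(x^*(t),t)$, $t_l\in I$ and $h_i(y_l,t_l)>0$. Its convex hull is the hybrid subdifferential of [6, 20].

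If $\Gamma_i(t)\ne\emptyset$ and $h_i(x^*(\cdot),\cdot)$ is upper semicontinuous, then $h_i(x^*(t),t)=0$. We call a time satisfying this equality a *contact time* of $h_i$.

Given $p\in\mathrm{AC}$ and a finite $\mathbb R^n$-valued Borel measure $\mathfrak m$ on $I$, put
$$q(t)=p^\sigma(t)+\mathfrak m([a,t]_{\mathbb T})\quad(t\in I^\circ),\qquad q(b)=p(b)+\mathfrak m(I).\tag{3.1}$$

**Theorem 3.1 (Nonsmooth PMP).** *Let $(x^*,u^*)$ be a local solution to (P), and assume (A1)–(A5). There exist $\lambda\ge0$, $p\in\mathrm{AC}$, finite nonnegative Borel measures $\eta=(\eta_1,\dots,\eta_j)$ on $I$, bounded Borel maps $\gamma_i$, and $\zeta_r\in L^1(I_r,\mathbb R^m)$ for $r\in R$, such that the following conditions hold, with $q$ given by (3.1) for $d\mathfrak m=\sum_i\gamma_i\,d\eta_i$.*

**(i) Nontriviality:** $(\lambda,p,\eta)\ne0$.

**(ii) Adjoint inclusions:**
$$-p^\Delta(t)\in\operatorname{co}\partial_xH(x^*(t),u^*(t),q(t),t)\quad\text{a.e. on }D,$$
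$$(p^\Delta(t),-\zeta_r(t))\in\operatorname{co}\partial_{(x,u)}(-H)(x^*(t),u^*(r),q(t),t)\quad\text{a.e. on }I_r.$$
*At every $t\in I_r\cap\mathrm{RS}$, the second inclusion holds without the convex hull.*

**(iii) Transversality:** $(p(a),-q(b),-\lambda)\in N_{\mathcal G}(x^*(a),x^*(b),g^*)$.

**(iv) Hamiltonian conditions:**

- **(iv-a)** $u^*(t)\in\operatorname{argmax}_{v\in U(t)}H(x^*(t),v,q(t),t)$ *a.e. on $D$;*
- **(iv-b)** $\int_{I_r}\zeta_r\in N_{U(r)}(u^*(r))$ *for every $r\in R$.*

**(v) Complementary slackness:** $\operatorname{supp}\eta_i\subset\{t:\Gamma_i(t)\neq\emptyset\}$, *and $\gamma_i(t)\in\operatorname{co}\Gamma_i(t)$ for $\eta_i$-a.e. $t$.*

**Remark 3.2.** For locally Lipschitz $g$, the calculus of [18] turns (iii) into
$$(p(a),-q(b))\in\lambda\,\partial g(x^*(a),x^*(b))+N_C(x^*(a),x^*(b)).$$
With $C=\psi^{-1}(S)$, this is the condition suggested in [2, Rem. 3.12]. If $\psi$ is submersive, then $N_C=\nabla\psi^\top N_S$. For smooth data we have $-p^\Delta=\nabla_xH$, $\zeta_r=\nabla_uH$ and $\gamma_i=\nabla_xh_i$. Thus [2, Thm. 3.7] follows. The case $R=\emptyset$ gives [20, Thm. 9.3.1].

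**Remark 3.3.** Omitting the convex hull makes a difference. Take $\mathbb T=\mathbb T_1=\mathbb N$, and minimize $x(1)=-|u(0)|$ with $x(0)=0$ and $|u(0)|\le1$. At the maximizer $u(0)=0$, conditions (i)–(iii) give $\lambda>0$ and $\zeta_0(0)=\pm\lambda$, which violates (iv-b). The convexified conditions accept this point.

### 3.3. A nondegenerate maximum principle

In this subsection we assume:

- **(S)** Hypothesis (A4) holds, $U(t)=U$ is closed and convex, and $u^*$ is essentially bounded. The maps $f,\nabla_xf,\nabla_uf,h_i,\nabla_xh_i$ exist and are jointly continuous.

An endpoint $e\in\{a,b\}$ is *prescribed* if the endpoint constraint fixes $x(e)$. Put $s_a=1$ and $s_b=-1$, and write $\langle a,t\rangle=[a,t)_{\mathbb T}$ and $\langle b,t\rangle=[t,b)_{\mathbb T}$. Every arc satisfies $x(t)=x(e)+s_e\int_{\langle e,t\rangle}x^\Delta$.

**Definition 3.4.** An endpoint $e$ is *isolated* if it is isolated in $I$. It is *fine* if it is an accumulation point of $D\cup R$. Otherwise it is *held*.

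A held endpoint lies in the closure of exactly one sampling interval, which we denote by $I_{r_e}$. For instance, both endpoints are held when $\mathbb T=\mathbb R_+$ and $\mathbb T_1=\mathbb N$.

*Fine endpoints.* For $v\in U$, define
$$F(t,v)=\begin{cases}f(x^*(t),v,t)-f(x^*(t),u^*(t),t),&t\in D,\\ \nabla_uf(x^*(t),u^*(t),t)(v-u^*(t)),&t\in R.\end{cases}$$
Let $\mathcal A_e$ be the set of indices $i$ such that the contact times of $h_i$ accumulate at $e$. Our inward pointing condition is the following.

- **(IP$_e$)** Either $\mathcal A_e=\emptyset$, or there are $v\in U$ and $\delta>0$ such that
$$Q_e=\{t\in D\cup R:\ s_e\langle\nabla_xh_i(x^*(e),e),F(t,v)\rangle\le-\delta\ \ \forall i\in\mathcal A_e\}$$
has positive $\Delta_1$-measure in every neighborhood of $e$.

*Held endpoints.* For $(t,v)$ near $(e,u^*(r_e))$, let $X_e$ solve
$$X_e(t,v)=x^*(e)+s_e\int_{\langle e,t\rangle}f(X_e(\tau,v),v,\tau)\,\Delta\tau.\tag{3.2}$$
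On a small neighborhood of $e$ in $I$, the right-hand side is a contraction depending in a $C^1$ way on $v$. Hence $X_e$ is well defined, and $X_e$ and $\nabla_vX_e$ are continuous. Set $\varphi_i^e(t,v)=h_i(X_e(t,v),t)$.

**Definition 3.5.** A *gauge* for $(e,i)$ is a positive continuous function $\omega_i^e$, defined on a punctured neighborhood of $e$ in $I$, for which the limit
$$\kappa_i^e=\lim_{(t,v)\to(e,u^*(r_e)),\ t\ne e}\frac{\nabla_v\varphi_i^e(t,v)}{\omega_i^e(t)}$$
exists in $\mathbb R^m$. The pair $(e,i)$ is *critical* if $\limsup_{t\to e,\,t\ne e}h_i(x^*(t),t)/\omega_i^e(t)=0$.

A gauge always exists. Differentiating (3.2) shows that $\omega_i^e(t)=|t-e|$ is one, with
$$\kappa_i^e=s_e\nabla_uf(x^*(e),u^*(r_e),e)^\top\nabla_xh_i(x^*(e),e).$$

**Theorem 3.6 (Nondegenerate PMP).** *Let $(x^*,u^*)$ be a local solution to (P), and assume (S). Let $E\subset\{a,b\}$ be a set of prescribed endpoints, possibly empty. Assume (IP$_e$) at each fine $e\in E$, and choose gauges at each held $e\in E$.*

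*There exist $\lambda,p,\eta$ as in Theorem 3.1, with $\gamma_i(t)=\nabla_xh_i(x^*(t),t)$, and numbers $\beta_i^e\ge0$ for the held $e\in E$, with the following properties.*

**(a) Nondegeneracy:** $(\lambda,p,\eta,\beta)\ne0$, *and $\eta_i(E)=0$ for all $i$.*

**(b) Adjoint, transversality and maximization conditions:** *$-p^\Delta=\nabla_xH(x^*,u^{*\square},q,\cdot)$ a.e., and (iii) and (iv-a) hold.*

**(c) Averaged Hamiltonian gradient condition:** *for every $r\in R$,*
$$\int_{I_r}\nabla_uH(x^*(\tau),u^*(r),q(\tau),\tau)\,\Delta\tau-\sum_{\substack{e\in E\text{ held}\\ r_e=r}}\ \sum_{i=1}^j\beta_i^e\kappa_i^e\in N_U(u^*(r)).$$

**(d) Complementary slackness:** *$\eta_i$ is supported on the contact times of $h_i$, and $\beta_i^e=0$ unless $(e,i)$ is critical.*

**(e) Finite support:** *if $r<r'$ are points of $I$ and $[r,r')_{\mathbb T}$ is a union of $k$ sampling intervals, then the restrictions of $\eta_1,\dots,\eta_j$ to $[r,r']_{\mathbb T}$ consist of at most $n+km+1$ atoms in total. If $\lambda>0$, there are at most $n+km$.*

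**Remark 3.7.** Suppose that for each $r$ there is $v\in U$ with $\langle\kappa_i^e,v-u^*(r)\rangle<0$ for all critical pairs with $r_e=r$. Then (a) improves to $(\lambda,p,\eta)\ne0$. Indeed, if this triple vanished, testing (c) against $v-u^*(r)$ would give $\beta=0$.

**Remark 3.8.** Condition (IP$_e$) is modeled on those of [10, 13]. Suppose that $e$ is fine, $\mathcal A_e=\{i\}$, $h_i$ is $C^1$ in $(x,t)$ and $f$ is affine in $u$. Then (IP$_e$) follows from the classical condition
$$s_e\big(\partial_th_i(x^*(e),e)+\langle\nabla_xh_i(x^*(e),e),f(x^*(e),v,e)\rangle\big)<0\quad\text{for some }v\in U.\tag{3.3}$$
To see this, call the left-hand side $-3\delta$, and suppose that $Q_e$ is null near $e$. Then
$$s_e\big(\partial_th_i(x^*(e),e)+\langle\nabla_xh_i(x^*(e),e),x^{*\Delta}(\tau)\rangle\big)\le-2\delta+o(1)$$
for a.e. $\tau$ near $e$. Integration and Taylor's formula give $h_i(x^*(t),t)\le-\delta|t-e|$ near $e$, which contradicts $i\in\mathcal A_e$.

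**Remark 3.9.** Other gauges handle constraints of higher order. Suppose that $\mathbb T$ is an interval near a held endpoint $e$ and that the data are $C^\infty$. Set $h^{(0)}=h_i$ and $h^{(l+1)}=\partial_th^{(l)}+\langle\nabla_xh^{(l)},f\rangle$. If $h^{(l)}$ is independent of $u$ for $l<d$, Taylor's formula with integral remainder shows that $|t-e|^d/d!$ is a gauge, with
$$\kappa_i^e=s_e^{\,d}\,\nabla_uh^{(d)}(x^*(e),u^*(r_e),e).$$

## 4. Application to normality, and examples

Under (S), write $A(t)$ and $B(t)$ for $\nabla_xf$ and $\nabla_uf$ evaluated at $(x^*(t),u^{*\square}(t),t)$.

### 4.1. Normality

Given a bounded control $u'$ with values in $U$, let $w$ solve $w^\Delta=Aw+z$ with $w(a)=0$. Here $z(t)=F(t,u'(t))$ on $D$, and $z(t)=B(t)(u'(r)-u^*(r))$ on $I_r$.

**Corollary 4.1.** *In Theorem 3.6, let $C=\{x^*(a)\}\times\mathbb R^n$ and $E=\{a\}$, and let $g$ be locally Lipschitz. Suppose that some $u'$ as above satisfies:*

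- *$\langle\nabla_xh_i(x^*(t),t),w(t)\rangle<0$ for every $i$ and every contact time $t\ne a$ of $h_i$;*
- *if $a$ is held, $\langle\kappa_i^a,u'(a)-u^*(a)\rangle<0$ for every critical pair $(a,i)$.*

*Then $\lambda>0$.*

*Proof.* If $\lambda=0$, then $q(b)=0$ by Remark 3.2. The duality formula (5.2) below, together with (iv-a) and (c), gives
$$\sum_i\int_I\langle\gamma_i,w\rangle\,d\eta_i=-\int\langle q,z\rangle\ge-\sum_i\beta_i^a\langle\kappa_i^a,u'(a)-u^*(a)\rangle.$$
The last sum is absent unless $a$ is held. Since $\eta_i(\{a\})=0$, the strict inequalities force $\eta=0$ and $\beta=0$. The adjoint equation then gives $p=0$, contradicting (a). $\square$

### 4.2. Sharpness

**Example 4.2 (The boundary term is necessary).** Take any time scales for which $a$ is held. Choose a smooth $\phi\ge0$ with $\phi(a)>0$ that vanishes for $t\ge\min\{\sigma_1(a),b\}$, and put $c_0=\int\phi>0$. Minimize $-x_2(b)$ subject to
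$$x^\Delta=(u^\square,\phi u^\square),\qquad x(a)=0,\qquad|u|\le1,\qquad x_1(t)\le(t-a)^2.$$
Condition (3.3) holds with $v=-1$.

Near $a$, the state constraint reads $u(a)\le t-a$. As $a$ is right-dense, this forces $u(a)\le0$. The cost is $-c_0u(a)$, so $u^*=0$ is optimal. Its only contact time is $a$.

Every multiplier of [2, Thm. 3.7] has $q\equiv(0,\lambda)$, and the condition on $I_a$ reads $\lambda c_0=0$. Thus *only degenerate multipliers exist*, despite the inward pointing condition. By contrast, Theorem 3.6 holds with
$$\lambda=1,\qquad p\equiv(0,1),\qquad\eta=0,\qquad\kappa^a=1,\qquad\beta^a=c_0.$$

If $b$ is held, choose instead $\phi\ge0$ with $\phi(b)>0$ that vanishes for $t\le r_b$. The same conclusion holds with dynamics $-(u^\square,\phi u^\square)$, cost $-x_2(a)$, and constraints $x(b)=0$, $|u|\le 1$ and $x_1(t)\le(b-t)^2$.

**Example 4.3 (The bound $n+m$ is attained).** Let $\mathbb T=\mathbb R_+$, $\mathbb T_1=\mathbb N$, $I=[0,1]$ and $U=\mathbb R^m$, with free endpoints. Consider the integrator chain $x_1^{(n)}=\sum_{l=1}^mu_lt^{l-1}$. Then $x_1$ ranges over all polynomials of degree less than $N=n+m$.

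Choose distinct $t_1,\dots,t_N\in(0,1)$, with Lagrange basis $L_1,\dots,L_N$. Choose a polynomial $\phi$ with $\phi(t_l)=L_l(1)$, and note that these values are nonzero. Minimize $-x_1(1)$ subject to
$$\phi(t)x_1(t)\le\prod_{l=1}^N(t-t_l)^2.$$
Since $x_1(1)=\sum_l\phi(t_l)x_1(t_l)\le0$, the zero process is optimal.

By (5.2), every multiplier satisfies $\lambda P(1)=\sum_l\eta(\{t_l\})\phi(t_l)P(t_l)$ for all polynomials $P$ of degree less than $N$. Hence $\eta(\{t_l\})=\lambda$ for all $l$. Nontriviality gives $\lambda>0$, so there are exactly $n+m$ atoms.

## 5. Preliminaries for the proofs

### 5.1. Duality

For $p,\mathfrak m,q$ related by (3.1), we have
$$q(t)=q(b)-\mathfrak m((t,b]_{\mathbb T})-\int_{(t,b)_{\mathbb T}}p^\Delta\qquad(t\in I^\circ).\tag{5.1}$$
Take the scalar product with $w^\Delta$, where $w\in\mathrm{AC}$, and integrate. Fubini's theorem gives
$$\langle p(a),w(a)\rangle-\langle q(b),w(b)\rangle+\int_I\langle w,d\mathfrak m\rangle+\int\big(\langle p^\Delta,w\rangle+\langle q,w^\Delta\rangle\big)=0.\tag{5.2}$$

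Under (S), each pair $(\mathfrak m,q(b))$ determines a unique solution $(p,q)$ of $-p^\Delta=A^\top q$, by (5.1) and Section 2.1. Let $W$ be the space of arcs $w$ for which there are vectors $v_r\in\mathbb R^m$ with
$$w^\Delta=Aw+Bv_r\quad\text{a.e. on }I_r,\qquad r\in R.$$

**Lemma 5.1.** *Assume (S), and let $(p',q')$ solve the adjoint equation for a measure $\mathfrak m'$. Let $c_a\in\mathbb R^n$ and $c_r'\in\mathbb R^m$, with finitely many $c'_r$ nonzero. Suppose that*
$$\int_I\langle w,d\mathfrak m'\rangle=\langle c_a,w(a)\rangle+\langle q'(b),w(b)\rangle+\sum_r\langle c'_r,v_r\rangle$$
*for all $w\in W$ and associated $(v_r)$. Then $p'(a)=-c_a$, $q'=0$ a.e. on $D$, and $\int_{I_r}B^\top q'=-c'_r$ for all $r$.*

*Proof.* By (5.2),
$$\langle p'(a)+c_a,w(a)\rangle+\sum_r\langle c'_r,v_r\rangle+\int\langle q',w^\Delta-Aw\rangle=0.$$
We may prescribe independently $w(a)$, a bounded value of $w^\Delta-Aw$ on $D$, and finitely many $v_r$, the others being zero. The three conclusions follow. $\square$

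### 5.2. Limits of measures

Suppose that $\mathfrak m_\nu\to\mathfrak m$ weakly$^*$, and that $|\mathfrak m_\nu|$ is dominated by nonnegative measures converging weakly$^*$. Then
$$\mathfrak m_\nu([a,t]_{\mathbb T})\to\mathfrak m([a,t]_{\mathbb T})\quad\text{for a.e. }t\in I^\circ.\tag{5.3}$$
Indeed, $[a,t]_{\mathbb T}$ is open and closed in $I$ when $t\in\mathrm{RS}$. For $t\in\mathrm{RD}$, convergence can fail only at atoms of the dominating limit. These form a countable subset of $\mathrm{RD}$, which is $\Delta$-null.

### 5.3. Smoothing the state constraint

Here and in Section 6, we compose $h_i(\cdot,t)$ with the projection onto $\mathbb B(t)$. This makes it globally $k_h$-Lipschitz and does not change $\Gamma_i$. The functional
$$\Phi(x)=\sup_{i,t}h_i(x(t),t)^+$$
is $k_h$-Lipschitz on $C(I,\mathbb R^n)$ and vanishes at $x^*$. Put $K_0=3k_h+1$. We write $|M|$ for the total mass of a nonnegative measure $M$.

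**Lemma 5.2.** *Let $\mathcal K\subset C(I,\mathbb R^n)$ be relatively compact, and let $\delta>0$. There is a nonnegative $C^\infty$ function $\Phi_\delta$ of finitely many values of $x$ such that, for every $x\in\mathcal K$,*
$$|\Phi_\delta(x)-\Phi(x)|\le K_0\delta,\qquad D\Phi_\delta(x)\chi=\int\langle\gamma,\chi(t)\rangle\,dM_x(i,t,\gamma).$$
*Here $M_x$ is a nonnegative measure carried by the triples $(i,t,\nabla_xh_i(y,t))$ with $|y-x(t)|\le\delta$ and $h_i(y,t)>0$. It satisfies $|M_x|\le1$, with equality if $\Phi(x)>K_0\delta$.*

The proof is given in Appendix A.

## 6. Proof of Theorem 3.1

Let $\mathcal U$ be the set of measurable selections $u$ of $U|_D$ such that $u-u^*$ is bounded and $k(u,\cdot)$ and $f(x^*,u,\cdot)$ are integrable on $D$. Since $L^1(D)$ is separable, there are $u_0=u^*,u_1,\ldots\in\mathcal U$ whose velocities $f(x^*,u_l,\cdot)$ are dense in $\{f(x^*,u,\cdot):u\in\mathcal U\}$.

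Let $R_\nu$ be finite sets increasing to $R$. In Sections 6.1–6.3, the integer $\nu$ is fixed.

### 6.1. A decoupled penalized functional

Define compact metric spaces $(V(t),d_t)$ as follows.

- On $D$, let $V(t)=\{u_0(t),\dots,u_\nu(t)\}$, with the discrete metric.
- On $I_r$ with $r\in R_\nu$, let $V(t)=\overline B(u^*(r),\rho_r)$, with the Euclidean metric.
- On every other $I_r$, let $V(t)=\{u^*(r)\}$.

There is an integrable $L\ge1$ such that, on $\mathbb B(t)\times V(t)$, the map $f(\cdot,\cdot,t)$ is bounded by $L(t)$ and is $L(t)$-Lipschitz for the sum metric. Put $c=(1+\|L\|_1)L$, so that $\int L^2/c\le1$. Choose $\varepsilon>0$ with
$$3\varepsilon<\rho,\qquad2\varepsilon<\rho_r\ \ (r\in R_\nu),\qquad\varepsilon(1+\|c\|_1)\le2^{-\nu}.\tag{6.1}$$

Let $\Theta$ consist of the tuples $\theta=(x_a,y,v,(w_r)_{r\in R_\nu})$ in which:

- $x_a\in\mathbb B(a)$;
- $y$ and $v$ are measurable selections of $\mathbb B(\cdot)$ and $V(\cdot)$, up to null sets;
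- $w_r\in U(r)\cap\overline B(u^*(r),\rho_r)$.

This space is complete for the metric
$$d(\theta,\theta')=|x_a-x_a'|+\sum_{r\in R_\nu}|w_r-w_r'|+\int c\,\big(|y-y'|+d_t(v,v')\big).$$
Define
$$x_\theta(t)=x_a+\int_{[a,t)_{\mathbb T}}f(y(\tau),v(\tau),\tau)\,\Delta\tau.$$
Then $\|x_\theta-x_{\theta'}\|_{1,1}\le d(\theta,\theta')$. By the Arzelà–Ascoli theorem, $\mathcal K=\{x_\theta:\theta\in\Theta\}$ is relatively compact in $C(I,\mathbb R^n)$.

Put $e_\theta=(x_\theta(a),x_\theta(b),g^*-\varepsilon^2)$, and define the continuous functional $J\ge0$ by
$$J(\theta)^2=\operatorname{dist}(e_\theta,\mathcal G)^2+\Phi(x_\theta)^2+\int c|x_\theta-y|^2+\sum_{r\in R_\nu}\int_{I_r}c|v-w_r|^2.$$
The tuple $\theta^*=(x^*(a),x^*,u^{*\square},(u^*(r))_r)$ satisfies $J(\theta^*)\le\varepsilon^2$. Ekeland's principle gives $\bar\theta$, with $d(\bar\theta,\theta^*)\le\varepsilon$, that minimizes $J+\varepsilon d(\cdot,\bar\theta)$.

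We have $J(\bar\theta)>0$. Otherwise $\bar y=x_{\bar\theta}$ a.e., and $\bar v=\bar w_r$ a.e. on $I_r$ for $r\in R_\nu$. Then $x_{\bar\theta}$ would be an admissible trajectory of cost at most $g^*-\varepsilon^2$, contradicting local optimality.

Let $J_\delta$ be obtained from $J$ by replacing $\Phi$ with $\Phi_\delta$. Since $|J_\delta-J|\le K_0\delta$, we may apply Ekeland's principle to $J_\delta+\varepsilon d(\cdot,\bar\theta)$. We obtain $\hat\theta$ with $d(\hat\theta,\bar\theta)\le2K_0\delta/\varepsilon$ and
$$J_\delta(\theta)\ge J_\delta(\hat\theta)-2\varepsilon d(\theta,\hat\theta)\qquad(\theta\in\Theta).\tag{6.2}$$

Write $\hat x=x_{\hat\theta}$ and $\hat J=J_\delta(\hat\theta)$. As $\delta\to0$, we have $\hat J\to J(\bar\theta)>0$. Put $\alpha=\Phi_\delta(\hat x)/\hat J$ and $M=\alpha M_{\hat x}$.

If $\Phi(x_{\bar\theta})>0$, then $|M|=\alpha$ for small $\delta$. Otherwise $\alpha\to0$. In both cases we can fix $\delta\le\varepsilon$ such that
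$$\hat J>0,\qquad d(\hat\theta,\theta^*)\le2\varepsilon,\qquad|M|\le\alpha\le|M|+\varepsilon.\tag{6.3}$$

### 6.2. Approximate multipliers

Let $\hat e$ be a nearest point of $\mathcal G$ to $e_{\hat\theta}$. Define
$$(\xi_a,\xi_b,-\lambda)=\frac{e_{\hat\theta}-\hat e}{\hat J}\in N_{\mathcal G}(\hat e),\qquad\pi=\frac{c(\hat x-\hat y)}{\hat J}.$$
Set $\zeta=c(\hat v-\hat w_r)/\hat J$ on $I_r$ for $r\in R_\nu$, and $\zeta=0$ elsewhere. Since $\mathcal G$ is an epigraph, $\lambda\ge0$. With $\xi=(\xi_a,\xi_b)$, the definition of $\hat J$ gives
$$\lambda^2+|\xi|^2+\alpha^2+\int\frac{|\pi|^2+|\zeta|^2}{c}=1.\tag{6.4}$$

Put $\mathfrak m(Z)=\int_{\{t\in Z\}}\gamma\,dM$ and
$$p(t)=-\xi_b-\mathfrak m(I)-\int_{[t,b)_{\mathbb T}}\pi.$$
Define $q$ by (3.1). Then $p^\Delta=\pi$ and $q(b)=-\xi_b$.

By (6.2) and concavity of the square root,
$$0\le\frac{J_\delta(\theta)^2-\hat J^2}{2\hat J}+2\varepsilon d(\theta,\hat\theta).$$
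Bound $\operatorname{dist}(e_\theta,\mathcal G)$ by $|e_\theta-\hat e|$, and expand each square. With $\chi=x_\theta-\hat x$, formula (5.2) shows that the terms linear in $\chi$ are
$$\langle\xi_a,\chi(a)\rangle+\langle\xi_b,\chi(b)\rangle+\int_I\langle\chi,d\mathfrak m\rangle+\int\langle\pi,\chi\rangle=\langle\xi_a-p(a),\chi(a)\rangle-\int\langle q,\chi^\Delta\rangle.$$
Since $\|\chi\|_\infty\le d(\theta,\hat\theta)$, there is a constant $K$, independent of $\theta$, such that
$$\begin{aligned}0\le{}&\langle\xi_a-p(a),x_a-\hat x_a\rangle+2\varepsilon|x_a-\hat x_a|\\&+\sum_{r\in R_\nu}\Big(-\Big\langle\int_{I_r}\zeta,\,w_r-\hat w_r\Big\rangle+2\varepsilon|w_r-\hat w_r|\Big)\\&+\int G_t(y(t),v(t))\,\Delta t+Kd(\theta,\hat\theta)^2.\end{aligned}\tag{6.5}$$
Here, with $\varrho_t(y,v)=|y-\hat y(t)|+d_t(v,\hat v(t))$ and time arguments suppressed,
$$\begin{aligned}G_t(y,v)={}&H(\hat y,\hat v,q,t)-H(y,v,q,t)-\langle\pi,y-\hat y\rangle+\langle\zeta,v-\hat v\rangle\\&+2\varepsilon c\,\varrho_t(y,v)+Kc\big(|y-\hat y|^2+\mathbf 1_{\{t\notin D\}}|v-\hat v|^2\big).\end{aligned}$$

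By (6.1) and (6.3), the points $\hat x_a$ and $\hat w_r$ are interior to their balls. Varying them separately in (6.5) gives
$$|p(a)-\xi_a|\le2\varepsilon,\qquad\operatorname{dist}\Big(\int_{I_r}\zeta,\ N_{U(r)}(\hat w_r)\Big)\le2\varepsilon\quad(r\in R_\nu).\tag{6.6}$$

Varying $(y,v)$ gives, for a.e. $t$,
$$G_t(y,v)+K\mu(t)c(t)^2\varrho_t(y,v)^2\ge0\qquad\forall(y,v)\in\mathbb B(t)\times V(t).\tag{6.7}$$
At a right-scattered point, this follows by changing $(\hat y,\hat v)$ at that point alone.

On $\mathrm{RD}$, fix selections $(y,v)$, and suppose that $G_t(y(t),v(t))<0$ on a set of positive measure. For some $N$, the inequalities $G_t\le-1/N$ and $c\le N$ hold on a subset of positive measure. Use $(y,v)$ only on a part of this subset of small measure $s>0$. As $\varrho_t$ is bounded, (6.5) gives $0\le-s/N+O(s^2)$, which is impossible. A countable pointwise dense family of selections and the continuity of $G_t$ now give (6.7).

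### 6.3. Uniform estimates

Let $Z=\{t\in D:\hat v(t)\ne u^*(t)\}$, so that $\int_Zc\le2\varepsilon$. The function $\Lambda=\min\{L,k^*+c\mathbf 1_Z\}$ is a Lipschitz constant for $f(\cdot,\hat v(t),t)$ on $\mathbb B(t)$.

In (6.7), move $y$ from $\hat y(t)$ towards $\hat x(t)\in\mathbb B(t)$. Separately, on $I_r$ with $r\in R_\nu$, move $v$ from $\hat v(t)$ towards $\hat w_r$. The directions are those of $\pi$ and $-\zeta$, so the first-order terms give
$$|\pi|\le\Lambda|q|+2\varepsilon c\quad\text{a.e.},\qquad|\zeta|\le\min\{L,\ell_r\}|q|+2\varepsilon c\quad\text{a.e. on }I_r.\tag{6.8}$$
By (5.1) and (2.1),
$$\|q\|_\infty\le e^{\|k^*\|_1+2\varepsilon}\big(|\xi|+k_h|M|+2\varepsilon\|c\|_1\big).\tag{6.9}$$
Finally, (6.3), (6.4), (6.8) and $\int L^2/c\le1$ yield
$$1\le\lambda^2+|\xi|^2+(|M|+\varepsilon)^2+4\|q\|_\infty^2+16\varepsilon^2\|c\|_1.\tag{6.10}$$

### 6.4. Passage to the limit

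We now restore the index $\nu$. By (6.4), (6.9) and (6.10), the quantity $\lambda_\nu+|\xi_\nu|+|M_\nu|$ is bounded, and bounded away from zero for large $\nu$. The functions $q_\nu$ are uniformly bounded.

By (6.8), $|\pi_\nu|$ is bounded by a fixed multiple of $k^*$ plus a term tending to zero in $L^1$. The same holds for $|\zeta_\nu|$ on each $I_r$, with $\ell_r$ in place of $k^*$. The Dunford–Pettis theorem and a diagonal extraction give a subsequence along which:

- $(\lambda_\nu,\xi_\nu)\to(\lambda,\xi)$;
- $M_\nu\to M$ weakly$^*$ on the compact set $\{1,\dots,j\}\times I\times\overline B(0,k_h)$;
- $\pi_\nu\rightharpoonup\pi$ in $L^1$, and $\zeta_\nu\rightharpoonup\zeta_r$ in $L^1(I_r)$ for each $r$.

In particular, $(\lambda,\xi,M)\ne0$.

*Conditions (v), (iii), (i) and (iv-b).* By Lemma 5.2, every $(i,t,\gamma)\in\operatorname{supp}M$ satisfies $\gamma\in\Gamma_i(t)$. Disintegrate $M$ with respect to $(i,t)$. Let $\eta_i$ be the marginals and $\gamma_i(t)$ the conditional means of $\gamma$. Then (v) holds, and $\mathfrak m_\nu\to\mathfrak m$ weakly$^*$, where $d\mathfrak m=\sum_i\gamma_i\,d\eta_i$.

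The arcs $p_\nu$ converge pointwise to an arc $p$ with $p^\Delta=\pi$. By (5.3), $q_\nu\to q$ a.e. Moreover, $(p(a),-q(b))=\xi$ by (6.6).

Since $\hat e_\nu\to(x^*(a),x^*(b),g^*)$, (N1) gives (iii). Condition (i) follows from $(\lambda,\xi,M)\ne0$. Condition (iv-b) follows from (6.6) and (N1).

*Condition (ii).* By (6.1) and (6.3),
$$\sum_\nu\int\big(\varepsilon_\nu c_\nu+|\hat y_\nu-x^*|+d_t(\hat v_\nu,u^{*\square})\big)<\infty.$$
Thus each term of the integrand tends to zero a.e. For a.e. $t$ and all large $\nu$, the point $\hat y_\nu(t)$ is therefore interior to $\mathbb B(t)$. Likewise, $\hat v_\nu(t)=u^*(t)$ if $t\in D$, and $\hat v_\nu(t)$ is interior to $V(t)$ if $t\in I_r$.

Fix such a $t\in I_r$. The left-hand side of (6.7) attains its minimum at $(\hat y_\nu,\hat v_\nu)$. Write
$$H(\cdot,\cdot,q_\nu,t)=H(\cdot,\cdot,q,t)+H(\cdot,\cdot,q_\nu-q,t).$$
The Lipschitz constant of the last term tends to zero. Hence (N2) and (N1) give
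$$\operatorname{dist}\big((\pi_\nu(t),-\zeta_\nu(t)),\ \partial_{(x,u)}(-H)(x^*(t),u^*(r),q(t),t)\big)\to0.$$
At a right-scattered point, weak convergence implies convergence of the values. This gives the inclusion without convex hull. At a.e. other point, Mazur's lemma gives the convexified inclusion. The same argument in the variable $y$ alone gives the inclusion on $D$.

*Condition (iv-a).* On $D$ we have $\mu=0$. Taking $(y,v)=(\hat y_\nu(t),u_l(t))$ in (6.7) and letting $\nu\to\infty$, we get
$$H(x^*,u_l,q,\cdot)\le H(x^*,u^*,q,\cdot)\quad\text{a.e. on }D.$$
By density, the integrated inequality holds for every $u\in\mathcal U$.

Suppose that (iv-a) fails on a set of positive measure. Aumann's measurable selection theorem [20, Chap. 2] gives a selection with strictly larger Hamiltonian on a set of positive measure. Restrict it to a subset of positive measure on which $|u-u^*|+k(u,\cdot)+|f(x^*,u,\cdot)|$ is bounded, and extend it by $u^*$. This produces an element of $\mathcal U$ violating the integrated inequality. The proof is complete. $\square$

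## 7. Proof of Theorem 3.6

Throughout, $e$ ranges over $E$, and $\gamma_i(t)=\nabla_xh_i(x^*(t),t)$.

We shall use the following observation. An atom of $\mathfrak m$ at $a$ can be removed by adding it to $p$, which leaves $q$ unchanged. An atom at $b$ can be removed by changing only $q(b)$. At a prescribed endpoint these operations preserve (iii), because the corresponding component of $N_{\mathcal G}$ is unrestricted.

### 7.1. Auxiliary problems

We construct problems $(\mathrm P_\nu)$ in which the constraints $h_i\le0$ are dropped on a relatively open neighborhood $O_e$ of each $e$. To drop a constraint, we set its function equal to $-1$, which (A5) permits.

*Isolated endpoints.* Take $O_e=\{e\}$. The dropped constraints hold automatically, since $x(e)=x^*(e)$.

*Held endpoints.* Add a constant state $z_{r_e}$ with $z_{r_e}(a)\in U$. Use it in place of the control on $I_{r_e}$, and freeze the now unused control there. If both endpoints belong to the same sampling interval, add only one such state.

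For a small fixed $\alpha>0$, put
$$O_e=\{t\in I:|t-e|<\alpha\},\qquad V_e=\{t\in I:|t-e|\le\alpha\}.$$
Impose the new constraints
$$\varphi_i^e(t,z_{r_e})/\omega_i^e(t)\le0\qquad(t\in V_e\setminus\{e\}).\tag{7.1}$$
By Definition 3.5, they satisfy (A5) when $\alpha$ is small. Nearby trajectories equal $X_e(\cdot,z_{r_e})$ on $V_e$, so (7.1) implies the dropped constraints.

Define a continuous function on $V_e$ by
$$\tilde\gamma_i^e(t)=\nabla_v\varphi_i^e(t,u^*(r_e))/\omega_i^e(t)\quad(t\ne e),\qquad\tilde\gamma_i^e(e)=\kappa_i^e.$$
Let $\Sigma_i^e$ consist of the contact times of $h_i$ in $V_e\setminus\{e\}$, together with $e$ if $(e,i)$ is critical. This set is closed. The set $\Gamma(t)$ associated with (7.1) is empty outside $\Sigma_i^e$. On $\Sigma_i^e$, its only possible element is $\tilde\gamma_i^e(t)$, placed in the $z_{r_e}$ component.

*Fine endpoints.* Choose $\alpha_\nu\in\mathbb T_1\cap(a,b)$ tending to $e$, and put $O_e=\{t\in I:|t-e|<|\alpha_\nu-e|\}$. On $\langle e,\alpha_\nu\rangle$, freeze the control at $u^*$, with one exception when $\mathcal A_e\ne\emptyset$. In that case (IP$_e$) allows at least one of the following choices.

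1. Take $Q^\nu\subset Q_e\cap D\cap\langle e,\alpha_\nu\rangle$ of positive measure and at positive distance from $e$. Allow $u(t)\in\{u^*(t),v\}$ on $Q^\nu$.
2. Take $r\in Q_e\cap R\cap\langle e,\alpha_\nu\rangle$, and put $Q^\nu=I_r$. Allow $u(r)=u^*(r)+s(v-u^*(r))$ with $0\le s\le1/\nu$.

In the second case, $Q^\nu$ is also contained in $\langle e,\alpha_\nu\rangle$ and at positive distance from $e$.

**Lemma 7.1.** *For large $\nu$, the reference process, augmented by $z_{r_e}=u^*(r_e)$, is a local solution to $(\mathrm P_\nu)$.*

*Proof.* It remains to check the constraints dropped at a fine endpoint. Let $(x,u)$ be admissible for $(\mathrm P_\nu)$ and close to the reference process. Put
$$\Xi=f(x^*,u^\square,\cdot)-f(x^*,u^{*\square},\cdot),\qquad N(t)=\int_{\langle e,t\rangle}|\Xi|.$$
Below, $o(1)$ is uniform as $\nu\to\infty$.

On $\langle e,\alpha_\nu\rangle$, the function $\Xi$ vanishes outside $Q^\nu$. On $Q^\nu$, it equals $0$ or $F(t,v)$ in case 1, and $s(F(r,v)+o(1))$ in case 2. Since $F(\cdot,v)$ is essentially bounded, there is $\delta'>0$, independent of large $\nu$, such that
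$$s_e\langle\gamma_i(e),\Xi\rangle\le-\delta'|\Xi|\qquad(i\in\mathcal A_e).$$

We have $x(e)=x^*(e)$, the map $f$ is locally Lipschitz in $x$, and $|\alpha_\nu-e|\to0$. Taking a supremum between $e$ and $t\in O_e$ in the integral equation gives
$$|x(t)-x^*(t)|\le2N(t),\qquad x(t)-x^*(t)=s_e\int_{\langle e,t\rangle}\Xi+o(1)N(t).$$
For $i\in\mathcal A_e$, the mean value theorem yields
$$h_i(x(t),t)\le h_i(x^*(t),t)+(-\delta'+o(1))N(t)\le0.$$

Now let $i\notin\mathcal A_e$. We have $x=x^*$ on a neighborhood of $e$ that depends only on $\nu$. For large $\nu$, the function $h_i(x^*(t),t)$ has a negative upper bound on the rest of $\overline{O_e}$. The constraint therefore holds when $x$ is close enough to $x^*$. $\square$

### 7.2. Multipliers and their limit

Apply Theorem 3.1 to $(\mathrm P_\nu)$. Write $p_\nu,q_\nu$ for the $x$-components of the costates. Write $\eta_\nu$ for the measures associated with the retained constraints, and $\tilde\eta^e_{i,\nu}$ for those associated with (7.1). The latter are supported on $\Sigma_i^e$.

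The costate of $z_r$ has initial value in $N_U(u^*(r))$. Its derivative is $-B^\top q_\nu$ on $I_r$ and zero elsewhere. Its terminal value, including the measure term, is zero. Consequently,
$$\int_{I_r}B^\top q_\nu-\sum_{e:\,r_e=r}\sum_i\int_{V_e}\tilde\gamma_i^e\,d\tilde\eta_{i,\nu}^e\in N_U(u^*(r)).\tag{7.2}$$
The same inclusion, with an empty sum, holds on every other sampling interval where the control has not been restricted.

If $\lambda_\nu,q_\nu(b),\eta_\nu,\tilde\eta_\nu$ all vanished, every costate would vanish. We may therefore normalize so that
$$\lambda_\nu+|q_\nu(b)|+|\eta_\nu|+|\tilde\eta_\nu|=1.\tag{7.3}$$

By (2.1), the $q_\nu$ are uniformly bounded and the $p_\nu$ are equi-Lipschitz. Along a subsequence, $\lambda_\nu$ and $q_\nu(b)$ converge, $p_\nu$ converges uniformly, and the measures converge weakly$^*$. By (5.3), $q_\nu$ converges a.e.

Each sampling interval, and a.e. point of $D$, eventually lies outside the shrinking sets $\langle e,\alpha_\nu\rangle$. The limit $(\lambda,p,q,\eta,\tilde\eta)$ thus satisfies (b), (7.2) for all $r$, (7.3), and the support conditions. The measure $\eta$ vanishes near isolated and held endpoints of $E$. Near a fine endpoint $e$, $\eta_i$ vanishes for $i\notin\mathcal A_e$.

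### 7.3. Removing the atoms at fine endpoints

Remove the atoms of $\eta$ at the fine endpoints of $E$, as described at the start of this section. We claim that the resulting tuple $(\lambda,q(b),\eta,\tilde\eta)$ is nonzero.

Suppose that it vanishes. Then the new $p$ and $q$ vanish too. By (7.3), the original $\eta$ has an atom at some fine endpoint $e$. Put
$$n_e=\sum_{i\in\mathcal A_e}\eta_i(\{e\})\gamma_i(e).$$
Before the removal, $p(a)=-n_a$ if $e=a$, and $q(b)=n_b$ if $e=b$.

The measure $\eta_\nu$ has no mass on $O_e$. By (3.1) and (5.1), $q_\nu=-s_en_e+o(1)$ uniformly on $\langle e,\alpha_\nu\rangle$. On the other hand, for $t\in Q_e$,
$$\langle-s_en_e,F(t,v)\rangle\ge\delta\sum_{i\in\mathcal A_e}\eta_i(\{e\})>0.$$

In case 1, this contradicts the maximization condition of $(\mathrm P_\nu)$ on $Q^\nu$ for large $\nu$. In case 2, condition (iv-b) for $(\mathrm P_\nu)$ gives
$$\int_{I_r}\langle q_\nu,B(v-u^*(r))\rangle\le0.$$
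Since $B(\tau)(v-u^*(r))=F(r,v)+o(1)$ on $I_r$, this is again a contradiction. The claim follows.

### 7.4. The boundary term

Let $e$ be held. By Carathéodory's theorem in $\mathbb R^m$, we can replace $(\tilde\eta_i^e)_i$ by finitely supported measures on the sets $\Sigma_i^e$, keeping both the total mass and $\sum_i\int\tilde\gamma_i^e\,d\tilde\eta_i^e$. Define
$$\beta_i^e=\tilde\eta_i^e(\{e\}),\qquad d\eta_i^e=\frac{\mathbf 1_{V_e\setminus\{e\}}}{\omega_i^e}\,d\tilde\eta_i^e,\qquad d\mathfrak m_e=\sum_i\gamma_i\,d\eta_i^e.$$
The measures $\eta_i^e$ are finite because their supports are finite.

Solving the linearization of (3.2) shows that there is a continuous matrix function $Y_e$ such that
$$w(t)=Y_e(t)w(e)+\nabla_vX_e(t,u^*(r_e))v_{r_e}\qquad(w\in W,\ t\in V_e).$$
Hence
$$\int\langle w,d\mathfrak m_e\rangle=\Big\langle\int Y_e^\top d\mathfrak m_e,\,w(e)\Big\rangle+\Big\langle\sum_i\int_{V_e\setminus\{e\}}\tilde\gamma_i^e\,d\tilde\eta_i^e,\ v_{r_e}\Big\rangle.$$

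Let $(p',q')$ solve the adjoint equation for $\mathfrak m_e$, with $q'(b)=0$ if $e=a$, and $q'(b)=\int Y_b^\top d\mathfrak m_b$ if $e=b$. Add $(p',q')$ to $(p,q)$, and add $\eta_i^e$ to $\eta_i$. By Lemma 5.1:

- the endpoint covectors change only at $e$;
- $q$ is unchanged a.e. on $D$;
- $\int_{I_r}B^\top q$ is unchanged for $r\ne r_e$;
- $\int_{I_{r_e}}B^\top q$ decreases by $\sum_i\int_{V_e\setminus\{e\}}\tilde\gamma_i^e\,d\tilde\eta_i^e$.

After doing this at each held endpoint, (7.2) becomes (c), and (b) and (d) hold. If $\tilde\eta\ne0$, then the new $(\eta,\beta)$ is nonzero. If $\tilde\eta=0$, nothing has changed and Section 7.3 applies. This proves (a).

### 7.5. Finite support

There is nothing to prove if $\eta=0$. Otherwise, view $\eta$ as a measure on the compact set
$$\mathcal Z=\{(i,t):h_i(x^*(t),t)=0\}.$$
Let $\mathcal M$ be the set of finite nonnegative measures $\eta'$ on $\mathcal Z$ such that
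$$\int\langle\gamma_i(t),w(t)\rangle\,d\eta'=\int\langle\gamma_i(t),w(t)\rangle\,d\eta\qquad\forall w\in W.$$
Replace $\eta$ by any $\eta'\in\mathcal M$, keep $\lambda$, $\beta$ and $q(b)$, and solve the adjoint equation again. Lemma 5.1, applied to the difference, shows that (b)–(d) remain true.

Define $\mathcal M_0$ as follows.

- If $\lambda=0$, it consists of the elements of $\mathcal M$ with mass $|\eta|$.
- If $\lambda>0$, it consists of the elements of $\mathcal M$ with least mass.

In both cases, $\mathcal M_0$ is nonempty, convex, weakly$^*$ compact and metrizable. Let $\eta'$ be an extreme point.

Take $[r,r']_{\mathbb T}$ as in (e). The restrictions of $W$ to this set form a space of dimension at most $N=n+km$. Suppose that $\eta'$ gives positive mass to disjoint Borel sets $Z_l\subset\{1,\dots,j\}\times[r,r']_{\mathbb T}$. Suppose that there are $N+2$ of them if $\lambda=0$, and $N+1$ if $\lambda>0$.

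By linear dependence, there are numbers $c_l$, not all zero, with
$$\sum_lc_l\int_{Z_l}\langle\gamma_i(t),w(t)\rangle\,d\eta'=0\qquad\forall w\in W.$$
For small $s>0$, both measures $(1\pm s\sum_lc_l\mathbf 1_{Z_l})\eta'$ belong to $\mathcal M$.

If $\lambda=0$, the extra set lets us also require $\sum_lc_l\eta'(Z_l)=0$. If $\lambda>0$, this equality follows from minimality of the mass. Both measures thus belong to $\mathcal M_0$, which contradicts extremality. So every extreme point satisfies (e), simultaneously for all $r,r'$.

It remains to preserve (a). If $\lambda>0$, take any extreme point and remove its atoms on $E$. If $\lambda=0$, Choquet's theorem [16] represents $\eta$ as the barycenter of a probability measure on the extreme points of $\mathcal M_0$. Since $\eta$ has no mass on $E$, almost every one of these extreme points has none either. Each has mass $|\eta|>0$, so such a point satisfies (a). The proof is complete. $\square$

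## Appendix A. Proof of Lemma 5.2

Choose a finite $\delta$-net $x^1,\dots,x^N$ of $\mathcal K$. For each $l$, choose $(i_l,t_l)$ with $h_{i_l}(x^l(t_l),t_l)^+\ge\Phi(x^l)-\delta$. On $\mathbb R^{nN}$, define
$$\phi(y_1,\dots,y_N)=\max_lh_{i_l}(y_l,t_l)^+.$$
For $x\in\mathcal K$,
$$\Phi(x)-(2k_h+1)\delta\le\phi(x(t_1),\dots,x(t_N))\le\Phi(x).$$
Convolve $\phi$ with a smooth probability density supported in the ball of radius $\delta$, and evaluate the result at $(x(t_1),\dots,x(t_N))$. This defines $\Phi_\delta$. The convolution changes values by at most $k_h\delta$, which proves the error bound.

By Rademacher's theorem, $\phi$ and all the functions $y\mapsto h_{i_l}(y_l,t_l)$ are differentiable at almost every $y$. At such a point, $\nabla\phi(y)=0$ if $\phi(y)=0$. Otherwise, $\nabla\phi(y)$ is the gradient of the first function attaining the maximum, whose index we call $l=l(y)$.

Restrict the translated density to $\{\phi>0\}$, and let $M_x$ be its image under
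$$y\mapsto(i_l,t_l,\nabla_xh_{i_l}(y_l,t_l)).$$
This gives the formula for $D\Phi_\delta(x)$ and the bound $|M_x|\le1$. If $\Phi(x)>K_0\delta$, then $\phi>0$ on the whole support of the translated density, so $|M_x|=1$. $\square$
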